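\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm, algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\mc}{\mathsf{MinCut}}
\newcommand{\Rr}{R^{\mathrm{rand}}}
\newcommand{\Ro}{R^{\mathrm{ord}}}

\title{Online MinCut: Advice Trade-offs in Adversarial and Random Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the competitive ratio of online mincut depends on the number $b$ of advice bits. The input is a simple $k$-edge-connected graph whose $n$ vertices arrive one by one, where $n$ and $k\ge1$ are known. Banerjee and Ding showed that the deterministic ratio without advice is about $n/k$, and that $n-1$ bits give an optimal cut. We prove the following for strict ratios.
1) For deterministic algorithms the best ratio is exactly $\max\{1,\lfloor (n-b-1)/2\rfloor/k\}$ once $b$ exceeds a constant multiple of $k+\log n$. This formula is correct up to an additive $O(1/\sqrt k)$ for all $b\ge\log n+1$. For large $n$, finding a minimum cut of a connected graph takes exactly $n-4$ bits.
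2) For randomized algorithms with $b\le\log n$ and $k\le n/8$, the best ratio is $(n-\Theta(\min\{\sqrt{2^bn},2^bn/k\}))/k$.
3) When the order of arrival is random, the best ratio is $\Theta(1+n/(k(b+1)))$ for every $b$. It is $(1+o(1))n/(kb)$ when $b\to\infty$ and $kb=o(n)$.
\end{abstract}

\noindent\textit{Keywords:} mincut, competitive analysis, advice complexity, random order

\tableofcontents

\section{Introduction}

The first part of this paper gives the trade-off between advice and competitive ratio for online $\mc$ under an adversarial order. The second part treats randomized algorithms. The last part shows that a random order leads to a different trade-off, in which advice is much more valuable.

\subsection{Competitive Analysis}

In the \emph{vertex arrival} model a graph $G$ is presented in an order $\pi=v_1,\dots,v_n$. Each vertex comes with its edges to the earlier vertices and must be assigned, at once and permanently, to one of two sides. Both sides must be nonempty at the end. The cost $\mathbf A(G,\pi)$ of an algorithm $\mathbf A$ is the number of edges between the sides. If $\lambda(G)$ is the size of a minimum cut, then $\mathbf A$ is \emph{$c$-competitive with additive term $d$} when
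\begin{equation}\label{eq:comp}
\mathbf A(G,\pi)\le c\,\lambda(G)+d
\end{equation}
on every input. The ratio is \emph{strict} when $d=0$.

Banerjee and Ding \cite{BD} proved that the deterministic ratio on simple $k$-edge-connected graphs, $k\ge1$, is $(n-O(1))/k$, even if $n$ is known. We work with the same graphs, and our algorithms know $n$ and $k$. We extend their theorem to algorithms with advice and to randomized algorithms. For example, on connected graphs and without advice, the best strict randomized ratio is $n-\Theta(\sqrt n)$ (Theorem~\ref{thm:rand}).

\subsubsection{Advice Model}

In the tape model \cite{HKK}, an oracle that sees $(G,\pi)$ writes a string of which the algorithm reads at most $b$ bits. Running time is not restricted. Our main result, Theorem~\ref{thm:main}, gives the number of bits needed for \eqref{eq:comp}. Put $s=n-2\lfloor ck+d\rfloor-2$. When $s\ge\log n+2$, this number lies between $s$ and $s+O(\sqrt k)$. It is \emph{exactly} $s$ if $s$ also exceeds a constant multiple of $k$. When $\log n+2\le s\le k/2$, we find the order of magnitude of the excess over $s$, up to an additive constant.

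In terms of the strict ratio, for $b$ at least a constant multiple of $k+\log n$ the optimum is
\[
\max\Big\{1,\ \frac1k\Big\lfloor\frac{n-b-1}2\Big\rfloor\Big\}.
\]
The leading term of the lower bound is due to \cite{BD}. No matching algorithm was known, and that algorithm is the main contribution here.

\subsubsection{Semi-adversarial Inputs}

In the \emph{random order} model the adversary chooses $G$, the order $\pi$ is uniform, and the cost is averaged over $\pi$. Without advice the ratio remains $\Omega(n/k)$ \cite{BD}. Theorem~\ref{thm:order} shows that $b$ bits divide the ratio by $\Theta(b+1)$ until it becomes constant. On connected graphs, for instance, $\lceil\sqrt n\,\rceil$ bits give ratio $(1+o(1))\sqrt n$ in random order, against $(1/2+o(1))n$ in adversarial order.

\section{Results Under Competitive Analysis}

\subsection{Problem Definition and Notations}

Fix integers $n>k\ge1$. An \emph{input} is an ordered simple graph on $n$ vertices with $\lambda=\lambda(G)\ge k$. Its minimum degree is $\delta$, and $|v,S|$ is the number of neighbors of $v$ in $S$. We identify a cut with its partition $(X,Y)$, up to exchanging the sides. We write $\log$ for the binary logarithm. All implied constants are absolute.

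A \emph{strategy} is a deterministic online algorithm without advice. An algorithm with $b$ advice bits is a list of $2^b$ strategies, from which the oracle selects one. Since $n$ is known, a strategy that would leave a side empty can put $v_n$ there instead, and we always assume that it does. To \emph{isolate} a vertex is to put it alone on one side. A strategy that waits for a vertex with some property and never sees one thus isolates $v_n$.

A randomized algorithm with advice is a random list of $2^b$ strategies, facing an oblivious adversary. In our upper bounds the oracle does not see the random bits. Our lower bounds hold even if it does.

We use three optimal strict ratios for algorithms with $b$ bits. In adversarial order, $R(n,k,b)$ is the deterministic ratio and $\Rr(n,k,b)$ is the randomized one. In random order the ratio is $\Ro(n,k,b)$; our bounds on it hold with or without randomization.

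\subsection{Related Work}

The closest work is \cite{BD}. Besides the bound without advice (their Theorem~1), it shows that a minimum cut can be found with $n-1$ bits and needs $n-5$ (Theorems~2 and~3). Its Theorem~4 amounts to $R(n,k,b)\ge(n-b-O(1))/(2k)$, and Lemma~\ref{lem:lower}(c) below builds on that construction. The only other algorithm with advice in \cite{BD} isolates a vertex of minimum degree. The authors read their bounds as a phase transition, in which advice too short for optimality cannot give a sublinear ratio. Corollary~\ref{cor:ratio} shows that the ratio in fact decreases linearly: for $k=1$, about $n-\sqrt n$ bits give ratio about $\sqrt n/2$. For random order without advice, their Theorem~5 gives the lower bound $n/(64k)$. We know of no later improvement of these bounds.

Boyar et al.\ \cite{BFKM} determined the advice trade-off for the $\mathsf{AOC}$-complete problems, and Mikkelsen \cite{Mik} relates advice to randomization. De Berg, L\'opez Mart\'inez and Spieksma \cite{BLS} study minimum cuts under vertex arrivals when vertices may change sides.

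Several of our tools are borrowed. Lemma~\ref{lem:code} is arithmetic coding \cite{WNC}. Weights that decay exponentially with the cut size are those of the Ising model, which has been used for online prediction on graphs (see \cite{GHP}). The fact that a cut smaller than $\delta$ has large sides is classical (see \cite{KT}), as are the majorization step in Lemma~\ref{lem:convex} and Yao's averaging argument \cite{Yao}. Our random order algorithm combines the random permutation proof of the Caro--Wei bound \cite{AS} with an idea from Ghaffari, Nowicki and Thorup \cite{GNT}: a small cut tends to survive when each vertex is merged with a random neighbor.

\subsection{Adversarial Input and Advice Complexity}

Fix $c\ge1$ and $d\ge0$, and put
\[
D=\lfloor ck+d\rfloor+1,\qquad r=D-k-1,\qquad s=n-2D .
\]
When $\lambda=k$, condition \eqref{eq:comp} asks for a cut smaller than $D$. On every input a cut of size at most $\lambda+r$ satisfies \eqref{eq:comp}, because $r\le(c-1)k+d$.

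Let $N$ be the least number of strategies such that on each input one of them satisfies \eqref{eq:comp}. The advice complexity is $B=\lceil\log N\rceil$. For $s\ge2$ define
\[
\psi=\frac{k}{s+\sqrt k}\,\log\Big(2+\frac{s^2}{k}\Big).
\]
We always have $\psi=O(\sqrt k)$, and $\psi=O(\log(k+1))$ when $s\ge k/2$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ for which the following hold.
\begin{enumerate}
\item[(i)] $B=0$ if and only if $D\ge n-1$.
\item[(ii)] If $D\le n-2$ and $s\le1$, then $(n-r)/2\le N\le2(n-r)$.
\item[(iii)] If $s\ge2$, then
\[
\max\{s,\ \log n-1\}\le B\le\max\{s+O(\psi),\ \log n\}+O(1).
\]
If $2\le s\le k/2$, then also $B\ge s+\Omega(\psi)-3$.
\item[(iv)] If $s\ge\max\{Ck,\ \log n+2\}$, then $B=s$.
\end{enumerate}
\end{theorem}

We prove the lower bounds first. For the upper bounds, inputs with a vertex of small degree are handled by isolating one. On all other inputs we find a minimum cut exactly.

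\subsubsection{Separated Families}

For an integer $D>k$, call a family of inputs \emph{$D$-separated} if it has two properties. First, each member has exactly one cut smaller than $D$, and that cut has size $k$. We label the vertices $X$ or $Y$ by their sides in this cut, with $v_1\in X$. Second, any two members have different label sequences, and reveal the same graph up to and including the first vertex at which the labels differ.

A strategy treats two such members alike up to and including that vertex. Hence it finds the small cut in at most one member, and $N$ is at least the size of any $D$-separated family.

We will use the following observation. If a graph contains a clique on $D+1$ vertices and every other vertex has at least $D$ neighbors in that clique, then the graph is $D$-edge-connected.

\begin{lemma}\label{lem:lower}
Let $D>k$ and $s=n-2D$. There are $D$-separated families of the following sizes:
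\begin{enumerate}
\item[(a)] $k+1$, if $D\le n-2$;
\item[(b)] $n-D$, if $D\le n-3$;
\item[(c)] more than $2^{s-1}$, if $s\ge2$;
\item[(d)] at least $2^{s+\Omega(\psi)-3}$, if $2\le s\le k/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose $z\in\{v_2,\dots,v_{k+2}\}$. Let $G-z$ be complete, and give $z$ exactly $k$ neighbors in such a way that $v_1,\dots,v_{k+1}$ form a clique. Every cut other than the one isolating $z$ has size at least $n-2$. The choices of $z$ label this initial clique in distinct ways.

(b) Present $n-D$ independent vertices and then a clique on $D$ vertices. One independent vertex $z$ is joined to $k$ vertices of the clique, and the others are joined to the whole clique. Then $G-z$ is $D$-edge-connected. As $n-D\ge3$, the choices of $z$ give distinct partitions of the independent set.

For (c) and (d) we describe a way to complete a prefix. Suppose that the prefix is labeled and that some of its vertices are declared \emph{hubs}, so that:
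\begin{itemize}
\item each hub is adjacent to all other vertices with its label;
\item each label has fewer than $D$ hubs;
\item there are exactly $s$ non-hubs, and both labels occur among them;
\item at most $k$ edges join different labels.
\end{itemize}
Append hubs to $X$ until it has $D$ of them, and then do the same for $Y$. Each new hub is joined to all earlier vertices with its label. There are now $n$ vertices, and both sides induce $D$-edge-connected graphs. Since $|X|>k$, we can join $v_n\in Y$ to enough vertices of $X$ to make the cut size exactly $k$. Every other cut splits $X$ or $Y$ and so has size at least $D$.

(c) Start with $s$ independent non-hubs, carrying any nonconstant labeling with $v_1\in X$. Completion gives $2^{s-1}-1$ inputs. Add the $D$ inputs from (b) with $z\in\{v_{s+1},\dots,v_{s+D}\}$. These also begin with $s$ independent vertices, but label all of them $X$. The union is therefore $D$-separated, and it has $2^{s-1}-1+D>2^{s-1}$ members.

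(d) Suppose first that $s\le2\sqrt k$, and let $q=\lfloor k/(s+\sqrt k)\rfloor$. After the $s$ independent vertices of (c), present $q$ hubs with arbitrary labels, each adjacent to all earlier vertices. Since $q\le\sqrt k<D$, at most $q(s+q)\le k$ edges cross, and the prefix can be completed. The prefix graph does not depend on the labels. We obtain a $D$-separated family of size at least $2^{s-2+q}$, and $q\ge\sqrt k/3-1$.

Now suppose that $2\sqrt k<s\le k/2$, and let $q=\lfloor k/(2s)\rfloor$. Then $k/(4s)\le q\le s/8$ and $s-q\ge2$. Present $s-q$ independent non-hubs with a nonconstant labeling and $v_1\in X$. Then present $s$ more vertices, each adjacent to precisely those earlier vertices that are labeled $X$. Any $q$ of these are labeled $Y$ and are non-hubs. The other $s-q<D$ are hubs labeled $X$. At most $2sq\le k$ edges cross, so the prefix can be completed. Within the prefix, the edges revealed with a vertex depend only on earlier labels. Thus the family is $D$-separated. Its size is at least
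\[
2^{s-q-2}\binom sq\ge2^{s-2}\Big(\frac s{2q}\Big)^q\ge2^{s-2}\Big(\frac{s^2}k\Big)^{k/(4s)}=2^{s-2+\Omega(\psi)}.\qedhere
\]
\end{proof}

\subsubsection{Isolating a Vertex}

Call a vertex \emph{good} if its degree is at most $\lambda+r$. An input is \emph{easy} if it has a good vertex, and \emph{hard} otherwise. The $n$ strategies that isolate $v_1,\dots,v_n$ serve all easy inputs. Fewer are needed when $r$ is large.

\begin{lemma}\label{lem:easy}
If $r\le n-2$, then $2(n-r)$ strategies suffice to isolate a good vertex in every easy input.
\end{lemma}

\begin{proof}
We may assume $r>n/2$. Put $\ell=n-r-2$. Use $2\ell+1$ strategies to isolate $v_1,\dots,v_{2\ell+1}$. One more strategy isolates the first later vertex that has at most $\ell$ earlier neighbors.

Suppose that none of $v_1,\dots,v_{2\ell+1}$ is good. Then $\lambda+r\le n-2$, so $\lambda\le\ell$. All vertices on the smaller side of a minimum cut have degree at most $n/2+\lambda$ and are good. The first of them therefore comes after position $2\ell+1$, and it has at most $\lambda\le\ell$ earlier neighbors. So the last strategy does find a vertex. That vertex has at least $\ell+1$ earlier non-neighbors, so its degree is at most $n-2-\ell=r$.
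\end{proof}

\subsubsection{Sampling a Minimum Cut}

For hard inputs we use a random rule that produces a minimum cut with a small but controlled probability. The next lemma turns such a rule into strategies.

\begin{lemma}\label{lem:code}
Suppose a rule labels each arriving vertex with probabilities determined by the revealed graph and the earlier labels. For every real $K\ge1$ there are $\lceil K\rceil$ strategies such that, on any input, each cut given by a labeling of probability at least $1/K$ is output by one of them.
\end{lemma}

\begin{proof}
For $0\le h<\lceil K\rceil$, strategy $h$ keeps a half-open interval containing $h/\lceil K\rceil$, initially $[0,1)$. At each arrival it splits the interval in proportion to the two probabilities, keeps the part containing its point, and assigns the corresponding label. On a fixed input each labeling corresponds to a final interval whose length is its probability. An interval of length at least $1/K$ contains one of the points.
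\end{proof}

Fix a hard input and a minimum cut $(X,Y)$, and put $j=\lambda-k$. Then $\delta\ge D+j>\lambda$. A side with $t\le\delta$ vertices would send at least $t(\delta-t+1)\ge\delta$ edges across. Hence both sides have more than $\delta$ vertices, and
\begin{equation}\label{eq:excess}
x:=|X|-D-j\ge1,\qquad y:=|Y|-D-j\ge1,\qquad\sigma:=x+y=s-2j .
\end{equation}
In particular, hard inputs exist only if $s\ge2$.

Let $a_v$ and $a'_v$ be the numbers of earlier neighbors of $v$ on its own side and on the other side. Let $e_v$ be the total number of cut edges at $v$. Thus $\sum_va'_v=\sum_{v\in X}e_v=\sum_{v\in Y}e_v=\lambda$.

The side of $v$ is difficult to predict only when $a_v$ is small. The following lemma says that, in any order, $X$ contains little more than $x$ such vertices.

\begin{lemma}\label{lem:convex}
If $f:[0,\infty)\to[0,\infty)$ is convex, non-increasing and $L$-Lipschitz, then
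\[
\sum_{v\in X}f(a_v)\le xf(0)+\frac{L\lambda}2+\int_{x/2}^\infty f(t)\,dt .
\]
The same holds for $Y$ and $y$.
\end{lemma}

\begin{proof}
Put $\alpha_v=a_v+e_v/2$. Then $\sum_{X}f(a_v)\le\sum_Xf(\alpha_v)+L\lambda/2$.

Let $S\subseteq X$ have $t$ vertices. A vertex $v\in S$ has degree at least $|X|-x$, and so has at least $t-x-e_v$ neighbors in $S$. Each edge inside $S$ is counted in $a_v$ by its later end. Therefore
\begin{equation}\label{eq:partial}
\sum_{v\in S}\alpha_v\ge\frac{t(t-x)}2 .
\end{equation}
Sort the values as $\alpha_1\le\dots\le\alpha_{|X|}$. Define $\gamma_i=0$ for $i\le x$, and $\gamma_{x+i}=x/2+i-1/2$ for $i\ge1$. The first $t$ terms of $\gamma$ sum to $\max\{0,t(t-x)/2\}$. By \eqref{eq:partial}, all partial sums of $\alpha_i-\gamma_i$ are nonnegative.

Let $-g_i$ be the right derivative of $f$ at $\alpha_i$. The numbers $g_i$ are nonnegative and non-increasing. Convexity and summation by parts give
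\[
\sum_{i\le|X|}\big(f(\gamma_i)-f(\alpha_i)\big)\ge\sum_{i\le|X|}g_i(\alpha_i-\gamma_i)\ge0 .
\]
Finally, by convexity $f(\gamma_{x+i})$ is at most the integral of $f$ over $[x/2+i-1,\,x/2+i]$.
\end{proof}

\begin{algorithm}[h!]
\caption{A sampling rule for $\mc$}\label{alg:sample}
\begin{algorithmic}[1]
\STATE {\bf Input:} An ordered graph, a number $p\in(0,1)$, and $w:[0,\infty)\to[0,1]$ with $w(0)=1$.
\STATE {\bf Output:} A random labeling $(X',Y')$.
\STATE $X'\leftarrow\emptyset$, $Y'\leftarrow\emptyset$
\FOR{$i=1,\dots,n$}
\STATE Add $v_i$ to $X'$ or to $Y'$ with probabilities proportional to $p\,w(|v_i,Y'|)$ and $(1-p)\,w(|v_i,X'|)$. If both are zero, add it to $X'$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Call the cut \emph{balanced} if $\min\{x,y\}\ge\sigma/4$, and \emph{unbalanced} otherwise.

\begin{lemma}\label{lem:hard}
Fix $j\ge0$ with $\sigma=s-2j\ge2$, and consider the hard inputs with $\lambda=k+j$. In each case below, $\lceil K\rceil$ strategies suffice to output all their minimum cuts of the stated kind.
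\begin{enumerate}
\item[(a)] Unbalanced cuts, with $K=2^{0.82\sigma+8\sqrt\lambda}$.
\item[(b)] Balanced cuts, with $K=2^\sigma\exp\big(2\beta\lambda+\frac2\beta e^{-\beta\sigma/8}\big)$ for any $\beta>0$. In particular, one may take $K=2^{\sigma+8\sqrt\lambda}$.
\item[(c)] Balanced cuts when $\sigma>24\lambda$, with $K=2^{\sigma-1}/(1-24\lambda/\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P$ be the probability that Algorithm~\ref{alg:sample} produces $X'=X$ and $Y'=Y$. By Lemma~\ref{lem:code} it suffices to show $P\ge1/K$, with parameters that do not depend on the particular input.

Put $\rho=(1-p)/p$. If all earlier labels are correct, a vertex $v\in X$ is labeled correctly with probability at least $w(a'_v)/(1+\rho w(a_v))$, since $w\le1$. For $v\in Y$ the same holds with $\rho^{-1}$. Hence
\begin{equation}\label{eq:product}
P\ge\prod_vw(a'_v)\prod_{v\in X}\frac1{1+\rho w(a_v)}\prod_{v\in Y}\frac1{1+\rho^{-1}w(a_v)} .
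\end{equation}
Take $w(t)=e^{-\beta t}$. The first product is $e^{-\beta\lambda}$. The function $\ln(1+\rho e^{-\beta t})$ is convex, decreasing, $\beta$-Lipschitz and at most $\rho e^{-\beta t}$, and likewise with $\rho^{-1}$. Lemma~\ref{lem:convex}, applied to each side, yields
\begin{equation}\label{eq:exp}
\ln\frac1P\le x\ln\frac1p+y\ln\frac1{1-p}+2\beta\lambda+\frac{\rho e^{-\beta x/2}+\rho^{-1}e^{-\beta y/2}}\beta .
\end{equation}

(a) Name the sides so that $x<\sigma/4$. Take $p=1/4$ and $\beta=\lambda^{-1/2}$. We have $2x+y\log(4/3)\le0.82\sigma$. The last two terms of \eqref{eq:exp} sum to at most $\frac{16}3\sqrt\lambda\le8\sqrt\lambda\,\ln2$.

(b) Take $p=1/2$ in \eqref{eq:exp}. The special case follows with $\beta=\lambda^{-1/2}$.

(c) Take $p=1/2$ and $\theta=\sigma/8$. Let $f(t)=\max\{0,1-t/\theta\}$ and $w=2^f-1$. Since $w(t)\ge1-2t/\theta$, the first product in \eqref{eq:product} is at least $1-2\lambda/\theta$. The other two together equal $2^{-\sum_vf(a_v)}$. As $x/2,y/2\ge\theta$, the integrals in Lemma~\ref{lem:convex} vanish, and $\sum_vf(a_v)\le\sigma+\lambda/\theta$. Thus
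\[
P\ge(1-2\lambda/\theta)\,2^{-\sigma-\lambda/\theta}\ge(1-24\lambda/\sigma)\,2^{-\sigma}.
\]
Now name the sides so that $v_1\in X$, and let the rule always put $v_1$ in $X'$. This doubles $P$.
\end{proof}

\subsubsection{The Trade-off}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) If $D\le n-2$, then $N\ge2$ by Lemma~\ref{lem:lower}(a). If $D\ge n-1$, isolate the first vertex that has an earlier non-neighbor. Its degree is at most $n-2\le\lambda+r$. If there is no such vertex, then $G$ is complete and isolating $v_n$ is optimal.

(ii) By \eqref{eq:excess} all inputs are easy, so Lemma~\ref{lem:easy} gives the upper bound. Lemma~\ref{lem:lower}(a,b) gives $N\ge\max\{k+1,n-D\}\ge(n-r)/2$. When $n-D=2$, part (a) alone gives this.

The lower bounds in (iii) and (iv) are Lemma~\ref{lem:lower}(b,c,d), since $n-D\ge n/2$. For the upper bounds we spend $n$ strategies on the easy inputs and sum Lemma~\ref{lem:hard} over $j$. We use $\sqrt\lambda\le\sqrt k+\sqrt j$ and the convergence of $\sum_j2^{-j+8\sqrt j}$. Parts (a) and (b) of that lemma give, for every value of $s$,
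\begin{equation}\label{eq:general}
N\le n+O\big(2^{s+8\sqrt k}\big).
\end{equation}
This proves (iii) when $s<10^4\sqrt k$, because then $\psi=\Theta(\sqrt k)$.

Assume from now on that $s\ge10^4\sqrt k$. The same sums cover all unbalanced cuts, and all balanced cuts with $j>s/1000$, using
\begin{equation}\label{eq:rest}
O\big(2^{0.999s+8\sqrt k}\big)=O\big(2^{0.9998s}\big)
\end{equation}
strategies. There remain the balanced cuts with $j\le s/1000$, for which $\sigma\ge0.998s$.

(iii) Apply Lemma~\ref{lem:hard}(b) with $\beta=(16/s)\ln(s^2/k)$. Then $e^{-\beta\sigma/8}\le k/s^2$, so $\frac2\beta e^{-\beta\sigma/8}\le k/s=O(\psi)$. Also $2\beta k=O(\psi)$, and $2\beta j\le j\ln2$ because $s\ge10^4$. So each $j$ needs $O(2^{s-j+O(\psi)})$ strategies. With \eqref{eq:rest} we get $N\le n+O(2^{s+O(\psi)})$.

(iv) Take $C\ge10^4$, so that the assumption above holds. For the remaining cuts $\lambda\le s/500$ and $24\lambda/\sigma\le1/20$. By Lemma~\ref{lem:hard}(c) they need at most
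\[
\sum_{0\le j\le s/1000}\Big(\frac{20}{19}\,2^{s-2j-1}+1\Big)\le0.71\cdot2^s+s
\]
strategies. Since $n\le2^s/4$, we obtain $N\le0.96\cdot2^s+s+O(2^{0.9998s})$. As $s\ge C$, this is at most $2^s$ when $C$ is large enough.
\end{proof}

\begin{corollary}\label{cor:ratio}
Let $Q=\max\{1,\lfloor(n-b-1)/2\rfloor/k\}$. There is an absolute constant $C'$ such that:
\begin{enumerate}
\item[(a)] $R(n,k,0)=\max\{1,(n-2)/k\}$;
\item[(b)] $Q\le R(n,k,b)\le Q+O(1/\sqrt k)$ if $b\ge\log n+1$;
\item[(c)] $R(n,k,b)=Q$ if $b\ge C'(k+\log n)$;
\item[(d)] for large $n$, exactly $n-4$ bits are necessary and sufficient to find a minimum cut of every connected graph.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $d=0$. Part (a) is Theorem~\ref{thm:main}(i). Part (d) is Theorem~\ref{thm:main}(iv) with $c=k=1$.

Let $b\ge1$. If $1\le c<Q$, then $D\le(n-b-1)/2$. So $s\ge b+1$ and $B>b$, which proves $R\ge Q$.

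If $c=Q+h/k$ for an integer $h\ge0$, then $s\le b-2h$. For a suitable $h=O(\sqrt k)$, inequality \eqref{eq:general} gives $N\le n+2^{b-1}$, and (b) follows. For (c) take $h=0$. If Theorem~\ref{thm:main}(iv) applies, then $B=s\le b$. Otherwise $s<Ck+\log n+2$, and \eqref{eq:general} gives $B=O(k+\log n)$. This is at most $b$ when $C'$ is large enough.
\end{proof}

\subsection{Adversarial Input and Randomized Algorithms}

We next ask whether random bits can replace advice. With little advice we find the second-order term of the randomized ratio. With $b\ge\log n+1$, part (ii) below and Corollary~\ref{cor:ratio} show that randomization lowers the ratio by at most $O((\log n+\sqrt k)/k)$.

\begin{theorem}\label{thm:rand}
Let $M=2^b$.
\begin{enumerate}
\item[(i)] If $k\le n/8$ and $M\le n$, then
\[
\Rr(n,k,b)=\frac{n-\Theta(g)}k,\qquad\text{where } g=\min\Big\{\sqrt{Mn},\ \frac{Mn}k\Big\}.
\]
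\item[(ii)] For every $b$, we have $k\,\Rr(n,k,b)\ge(n-b-\log n)/2-2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Draw a uniform member of a $D$-separated family $\mathcal F$. For each outcome of the random bits, the $M$ strategies find the small cut in at most $M$ members. Averaging gives
\begin{equation}\label{eq:yao}
k\,\Rr\ge D\,(1-M/|\mathcal F|).
\end{equation}
Whenever a choice below has $D\le k$, we use the trivial bound $k\,\Rr\ge D$ instead.

For (ii), choose $s\in\{b+\lceil\log n\rceil+1,\ b+\lceil\log n\rceil+2\}$ with the parity of $n$, and put $D=(n-s)/2$. Lemma~\ref{lem:lower}(c) gives $|\mathcal F|\ge Mn$. So $k\,\Rr\ge D-1/2$, as required.

For the lower bound in (i), Lemma~\ref{lem:lower}(a) with $D=n-2$ gives $k\,\Rr\ge n-2-Mn/k$. Lemma~\ref{lem:lower}(b) with $D=n-\lceil\sqrt{Mn}\,\rceil$ gives $k\,\Rr\ge n-2\sqrt{Mn}-1$.

For the upper bound, let $T=\max\{\sqrt{Mn},8k\}$, and let $t$ be the least multiple of $M$ with $t\ge T$. Then $t\le2T$. Call a vertex a \emph{candidate} if it has at most $2k$ earlier neighbors. For $i\le t$, strategy $i$ isolates the $i$th candidate. Split these strategies into $M$ equal groups. The oracle names the group of least average cost, and the algorithm runs a uniform member of that group.

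If $\lambda>2k$, the ratio is at most $n/(2k)\le(n-g/2)/k$. So let $\lambda\le2k$.

\paragraph{Case 1:} There are at least $t$ candidates. The first $t$ span at most $2kt$ edges. Their average degree in $G$ is thus at most $n-t+4k\le n-g/2$, and some group does at least as well.

\paragraph{Case 2:} There are fewer than $t$ candidates. The first vertex on the smaller side of a minimum cut is a candidate, so one of the strategies isolates it. Its degree is at most $n/2+2k\le3n/4$. The group of that strategy has average cost at most $n-Mn/(4t)\le n-g/64$.
\end{proof}

\subsection{Semi-adversarial Models: Random Vertex Order}

The inputs of Lemma~\ref{lem:lower}(c) begin with a long independent set. In a random order, only about $n/\delta$ vertices at most are expected to arrive without a neighbor. We call these vertices \emph{roots}, and spend advice only on them.

\begin{theorem}\label{thm:order}
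For all $n>k\ge1$ and $b\ge0$,
\[
\Ro(n,k,b)=\Theta\Big(1+\frac n{k(b+1)}\Big).
\]
If $b\to\infty$ and $kb/n\to0$, then $\Ro(n,k,b)=(1+o(1))\,n/(kb)$. The upper bounds are deterministic, and the lower bounds allow randomization.
\end{theorem}

\begin{algorithm}[h!]
\caption{Follow the earliest neighbor}\label{alg:follow}
\begin{algorithmic}[1]
\STATE {\bf Input:} A graph in random order and a string of $b-1$ bits.
\STATE {\bf Output:} A cut $(X,Y)$.
\STATE Put $v_1$ in $X$.
\FOR{$i=2,\dots,n$}
\IF{$v_i$ has an earlier neighbor}
\STATE Put $v_i$ on the side of its earliest neighbor.
\ELSE
\STATE Place $v_i$ according to the next bit, or in $X$ if no bit is left.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}
\emph{Upper bound.} For $b=0$, isolate $v_1$. For $b\ge1$ we give an algorithm with
\begin{equation}\label{eq:orderup}
\mathbb E[\mathbf A(G,\pi)]\le3\lambda+\frac n{b+1}+O\Big(\frac n{b^2}\Big),
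\end{equation}
which implies both upper bounds. Put $H=2^{b-1}$. The first $H$ strategies are those of Algorithm~\ref{alg:follow}.

Fix a minimum cut, and again let $e_v$ count the cut edges at $v$. One of these strategies outputs this cut unless there are more than $b$ roots, or some non-root has its earliest neighbor across the cut. Call this event $F$. The first vertex to arrive among $v$ and its neighbors is uniform. So $v$ is a root with probability $1/(\deg v+1)$, and it follows a cut edge with probability $e_v/(\deg v+1)$. Markov's inequality and a union bound give
\begin{equation}\label{eq:fail}
\mathbb P[F]\le\frac1{\delta+1}\Big(\frac n{b+1}+2\lambda\Big).
\end{equation}

Each of the other $H$ strategies isolates a vertex. Let $W$ be the least of their costs. We choose them so that $\mathbb E[W-\delta]=O(n/b^2)$. If $H\ge n$, isolate each position, so that $W=\delta$.

Otherwise, let $\phi_i$ be the fraction of $v_1,\dots,v_{i-1}$ adjacent to $v_i$. For $1\le h\le H$, strategy $h$ isolates the first $v_i$ with $i>\sqrt n+1$ and $\phi_i\le h/H$. Hoeffding's inequality \cite{Hoe} states that the mean of $t$ values sampled without replacement from a population in $[0,1]$ differs from the population mean by more than $\eta$ with probability at most $2e^{-2t\eta^2}$. Given $v_i$, its predecessors are such a sample of the other vertices. Take $\eta=n^{-1/5}$. With probability $1-O(n^{-1/2})$, we have
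\[
\Big|\phi_i-\frac{\deg v_i}{n-1}\Big|\le\eta\qquad\text{for all } i>\sqrt n+1,
\]
and a fixed vertex $z$ of degree $\delta$ arrives after position $\sqrt n+1$.

On this event, take the least $h$ with $h/H\ge\min\{1,\delta/(n-1)+\eta\}$. The vertex $z$ passes the test of strategy $h$, and any vertex that passes has degree at most $\delta+n(2\eta+1/H)$. Hence $\mathbb E[W-\delta]=O(n^{4/5}+n2^{-b})$. This is $O(n/b^2)$ because $b\le\log n+1$.

The best of all $2H$ strategies costs at most $\lambda+\delta\mathbf 1_F+(W-\delta)$. Together with \eqref{eq:fail}, this proves \eqref{eq:orderup}.

\medskip\noindent\emph{Lower bound.} Let $m\ge1$ be such that $q=\lfloor n/(m+2)\rfloor\ge k+2$. Divide the vertices into cliques $Q_1,\dots,Q_m$ of size $q$ and two cliques $U_0,U_1$ of size at least $q$. Join $U_0$ to $U_1$ by $k$ edges. Fix a vertex $p_i$ in each $Q_i$. Draw independent uniform bits $\tau_1,\dots,\tau_m$, and join $p_i$ to all of $U_{\tau_i}$.

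The cut that separates $U_0$ from $U_1$ and keeps each $Q_i$ with $U_{\tau_i}$ has size $k$. Every other cut splits a clique or separates some $Q_i$ from $U_{\tau_i}$, so it has size at least $q-1>k$.

Fix a strategy and the order $\pi$. Let $u_i$ be the first vertex of $Q_i$, and let $I=\{i:u_i\ne p_i\}$. Condition on the bits outside $I$, and list $I$ as $i_1,i_2,\dots$ in the order of arrival of the $u_i$. The bit $\tau_i$ affects only edges at $p_i$. Hence the graph revealed up to and including $u_{i_t}$ does not depend on $\tau_{i_t},\tau_{i_{t+1}},\dots$.

To find the small cut, the strategy must put $u_{i_t}$ with $u_{i_1}$ exactly when $\tau_{i_t}=\tau_{i_1}$. For each $t\ge2$ this has probability $1/2$, given $\tau_{i_1},\dots,\tau_{i_{t-1}}$. So the strategy succeeds with probability at most $2^{1-|I|}$.

Over a uniform $\pi$ the events $i\notin I$ are independent, each of probability $1/q$. Thus $\mathbb E[2^{-|I|}]=2^{-m}(1+1/q)^m$. Take a union bound over the $2^b$ strategies and average over any random bits. Some choice of $\tau$ then shows that
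\begin{equation}\label{eq:orderlow}
k\,\Ro(n,k,b)\ge(q-1)\Big(1-2^{b+1-m}(1+1/q)^m\Big).
\end{equation}

Take $m=4(b+1)$. If $q\ge k+2$, then $q\ge3$ and the last factor is at least $1-(32/81)^{b+1}\ge1/2$. This gives $\Ro=\Omega(n/(k(b+1)))$. If $q<k+2$, then $n=O(k(b+1))$ and the bound $\Ro\ge1$ suffices.

Finally, let $b\to\infty$ and $kb/n\to0$. Take $m=\lceil(1+\epsilon)b\rceil$ for a fixed $\epsilon>0$. Then $q/k\to\infty$ and the last factor of \eqref{eq:orderlow} tends to $1$. Hence $\Ro\ge(1-o(1))\,n/((1+\epsilon)kb)$ for every $\epsilon>0$.
\end{proof}

\noindent{\sc Remarks.} 1. Taking $b=0$ and $m=3$ in \eqref{eq:orderlow} gives $\Ro(n,k,0)\ge(3/20-o(1))\,n/k$ for $k\le n/5-2$ and $n\to\infty$. The constant in \cite{BD} is $1/64$.

2. If $n$ is not known, the oracle can supply it with $O(\log n)$ further bits. The lower bounds are unaffected.

3. In the range $k/2<s<Ck$, Theorem~\ref{thm:main} determines $B$ only to within $O(\log(k+1))$ bits. We do not know the least constant $C$ for which part (iv) holds.

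\end{document}
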